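# An additive $O(n^{3/2})$-approximation for survivable networks with $0,1$-costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Survivable Network Design (SND) problem one seeks a cheapest subgraph of a complete $n$-node graph in which every pair $u,v$ is joined by $r(u,v)\le k$ internally disjoint paths. Even for $0,1$-costs, the problem is unlikely to admit a polylogarithmic ratio. However, the node degrees that the requirements force can be bought at cost $\le\mathsf{opt}$. We ask how many edges may still be missing after that, and answer up to a constant factor for all $n,k$, for both directed and undirected graphs. The answer is $\Theta\left(n\log n/\log\frac nk\right)$ for $k\le n/2$, then $\Theta\left(\frac{n^2}{n-k}\log\frac{(n-k)^2}{n}\right)$ up to $k=n-2\sqrt n$, and $\Theta(n^{3/2})$ for larger $k$.

For $0,1$-costs, this gives a Las Vegas algorithm with these additive errors, and a deterministic algorithm with error $O(n^{3/2})$. We show that error $cn^{3/2}$ is NP-hard to achieve, for some $c>0$. More generally, we prove NP-hardness matching our error up to a constant factor when $6\le k\le n^{1-\varepsilon}$ or $k\ge n-n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

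We also consider undirected SND with unit costs, for which Nutov [SODA 2009] asked for an exact construction like the Harary graphs. We prove that this problem is NP-hard. We also give a deterministic construction with $\mathsf{opt}+O\left(\frac{n^2}{n-k}\right)$ edges, which is $\mathsf{opt}+O(n)$ unless $k=n-o(n)$.

## 1 Introduction

### 1.1 Problems considered and related work

All graphs in this paper are simple. We write $\kappa_G(u,v)$ for the largest number of internally disjoint paths from $u$ to $v$ in $G$, and study the following problem in directed and in undirected graphs.

Survivable Network Design (SND):
*Instance:* A complete graph $G_n=(V,E_n)$ on $n$ nodes, nonnegative edge-costs, and integer requirements $0\le r(u,v)\le k\le n-1$.
*Objective:* Among the subgraphs $G$ of $G_n$ with $\kappa_G(u,v)\ge r(u,v)$ for all $u\neq v$, find a cheapest one.

Let $\mathsf{opt}$ be the optimal cost. With *$0,1$-costs*, the edges of cost $0$ form a graph $J$, and we want to add as few edges to $J$ as possible. This case is also known as Node-Connectivity Augmentation. With *unit costs*, $J$ has no edges.

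Undirected SND admits ratio $O(k^3\log n)$ [7]. For $0,1$-costs, ratio $O(k\log n)$ was given by Kortsarz and Nutov [14], and ratio $O(k\log^2k)$ for undirected graphs by Nutov [19]. Ratio $2^{\log^{1-\varepsilon}n}$ is impossible unless NP has quasi-polynomial time algorithms [13], even for $0,1$-costs [16]. Good *additive* guarantees for $0,1$-costs are known when $r\equiv k$. The directed case is then polynomial [8], and so is increasing undirected connectivity by one [21], while the general undirected case admits error $O(k^2)$ [12]. For arbitrary requirements we know of no earlier additive guarantee beyond the trivial $O(kn)$.

Our starting point is Nutov's algorithm [18] for increasing the connectivity of a graph from $k-1$ to $k$. It first spends at most $\mathsf{opt}$, and then bounds what is left by a quantity that does not depend on the costs: only $O\left(\frac n{n-k}\right)$ small minimal violated sets remain. This gave ratio $O\left(\log\frac n{n-k}\right)$, which was conjectured in [18] to be the right order. Recently, Belgi and Nutov removed the dependence on $\frac n{n-k}$, obtaining constant ratios for this problem [2] and for SND with $r\equiv k$ [3].

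We ask what is left of a *general* SND instance after spending $\mathsf{opt}$. There is a natural way to spend it. Let $d(v)=\max_u r(u,v)$. A *degree cover* is a subgraph in which every node $v$ has degree at least $d(v)$. In the directed case we require $\deg^+(u)\ge r(u,v)$ and $\deg^-(v)\ge r(u,v)$ for all $u\ne v$. Let $\beta$ be the minimum cost of a degree cover. Then $\beta\le\mathsf{opt}$, and a degree cover of cost $\beta$ can be computed by a $b$-matching algorithm [20]. Our question is:

> *How many edges must be added to a degree cover in order to satisfy all the requirements?*

For $r\equiv k$ the answer is $O(n)$, by Mader's theorem on critical edges [15] and its directed analogue. This is the basis of the algorithm of Cheriyan and Thurimella [6]. We will see that with non-uniform requirements the linear bound fails, and that here the dependence on $\frac n{n-k}$ cannot be removed.

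Undirected SND with unit costs is a classical synthesis problem. For $r\equiv k\ge2$, Harary [11] showed that $\lceil kn/2\rceil$ edges suffice. For edge-connectivity, with parallel edges allowed and all $d(v)\ge2$, Frank and Chou [9] showed that $\lceil\frac12\sum_v d(v)\rceil$ edges suffice. For node-connectivity, joining every $v$ to the $d(v)$ other nodes of highest $d$-value gives ratio $2$. The last open problem in [18] asks for an exact construction.

### 1.2 Results and techniques

We assume that $n$ is larger than a suitable constant. For $1\le k\le n-1$ let

$$
\psi(n,k)=\begin{cases}
\dfrac{\ln n}{\ln (n/k)} & \text{if } k\le n/2,\\[2mm]
\dfrac{n}{n-k}\,\ln\dfrac{(n-k)^2}{n} & \text{if } n/2<k\le n-2\sqrt n,\\[2mm]
\sqrt n & \text{if } k>n-2\sqrt n .
\end{cases}
$$

For fixed $\varepsilon>0$, we have $\psi=O(1)$ if $k\le n^{1-\varepsilon}$, and $\psi=O(\log n)$ if $k\le(1-\varepsilon)n$. Always $1\le\psi\le\sqrt n$, and $\psi\ge\ln n$ if $k>n/2$. In undirected graphs, $\deg^+$ and $\deg^-$ both stand for the degree.

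THEOREM 1.1. *For every directed or undirected graph $G$ on $n$ nodes and every $1\le k\le n-1$, there is a set $F$ of $O(n\,\psi(n,k))$ new edges such that*
$$\kappa_{G+F}(u,v)\ge\min\{\deg^+_G(u),\ \deg^-_G(v),\ k\}\qquad\text{for all } u\ne v .$$
*Such an $F$ can be found in expected polynomial time. A set of $O(n^{3/2})$ edges with the same property can be found in deterministic polynomial time.*

Applying this to a cheapest degree cover gives:

THEOREM 1.2. *For directed and undirected SND, one can compute in expected polynomial time a feasible solution that consists of a subgraph of cost $\beta\le\mathsf{opt}$ and $O(n\,\psi(n,k))$ further edges. If all costs lie in $[0,1]$, its cost is at most $\mathsf{opt}+O(n\,\psi(n,k))$, and cost $\mathsf{opt}+O(n^{3/2})$ can be achieved deterministically.*

So for $0,1$-costs the ratio tends to $1$ as $\mathsf{opt}/(n\psi)$ grows, and super-constant hardness is confined to instances with $\mathsf{opt}=o(n\psi)$. The next theorem shows that Theorem 1.1 is tight for all $k$. In two ranges of $k$, it also shows that replacing $\beta$ by a better lower bound will not help.

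THEOREM 1.3. *The following holds for directed and for undirected SND with $0,1$-costs.*

(i) *For all $n$ and $1\le k\le n-1$ there is an instance with $\beta=0$ and $\mathsf{opt}=\Omega(n\,\psi(n,k))$.*

(ii) *Fix $\varepsilon>0$ and a polynomial time computable function $k=k(n)$. Suppose that $6\le k\le n^{1-\varepsilon}$ for all large $n$, or that $n-n^{1-\varepsilon}\le k\le n-1$ for all large $n$. Then for some $c>0$ it is NP-hard to find a solution of cost at most $\mathsf{opt}+c\,n\,\psi(n,k)$. In particular, with no restriction on $k$, additive error $cn^{3/2}$ is NP-hard.*

For the remaining values $k\ge6$, we prove NP-hardness only for error $cn$.

For unit costs the logarithmic factor in $\psi$ can be avoided.

THEOREM 1.4. *For undirected SND with unit costs, one can construct in deterministic polynomial time a solution with at most*
$$\beta+O\left(\min\left\{\frac{n^2}{n-k},\ n+\sqrt{n\beta}\right\}\right)$$
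*edges. Hence, if the average $\bar d$ of the values $d(v)$ is at least $1$, the ratio is $1+O(1/\sqrt{\bar d})$, and it is $1+O(1/\bar d)$ unless $k=n-o(n)$.*

An efficient exact construction does not exist unless P=NP, and neither term in Theorem 1.4 can be improved in general.

THEOREM 1.5. *Consider undirected SND with unit costs and requirements of the form $r(u,v)=\min\{d(u),d(v)\}$.*

(i) *It is NP-complete to decide whether $\mathsf{opt}=\frac12\sum_v d(v)$.*

(ii) *For every integer $\mu\ge5$ there are arbitrarily large instances with $\frac n{n-k}=\Theta(\mu)$, $\beta=\Theta(\mu^2n)$, and $\mathsf{opt}\ge\beta+\Omega(\mu n)$.*

For Theorem 1.1 we raise all degrees slightly and add a sparse random graph. Random edges were used to obtain global connectivity in [5, 1]. Here every pair needs a number of paths equal to its smaller degree, with no loss. This is possible because the two sides of a violated $uv$-cut lie among the non-neighbors of $v$ and of $u$, and one side is large enough that there are few such cuts.

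For Theorem 1.3 we force a constant fraction of the nodes to solve a hitting set problem each. The device of making most nodes common neighbors of a demand pair is taken from [13, 16].

The graph in Theorem 1.4 is the union of a thin Harary graph and a rounded fractional degree cover. In the rounded cover, a node of higher degree has at least as many neighbors as a node of lower degree in every arc of the cycle, up to a constant.

**Notation.** For disjoint node sets $A\ni u$ and $B\ni v$, let $e_G(A,B)$ be the number of edges from $A$ to $B$. Then
$$\kappa_G(u,v)\le n-|A|-|B|+e_G(A,B).\tag{1.1}$$
We call $(A,B)$ a *$uv$-cut* if no edge other than $uv$ goes from $A$ to $B$. Its *order* is the right-hand side of (1.1). By Menger's Theorem, $\kappa_G(u,v)$ is the minimum order of a $uv$-cut.

## 2 Algorithm for completing a degree cover (Proof of Theorem 1.1)

It suffices to treat directed graphs: an undirected graph can be bidirected, and the directions of the added edges ignored at the end. Let $\rho(u,v)=\min\{\deg^+_G(u),\deg^-_G(v),k\}$.

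Both algorithms have an integer parameter $\Delta$. They start by adding at most $2\Delta n$ edges, so that every indegree and every outdegree either grows by at least $\Delta$ or equals $n-1$. Let $G'$ be the resulting graph.

LEMMA 2.1. *If $\kappa_{G'}(u,v)<\rho(u,v)$, then $\deg^+_{G'}(u)$ and $\deg^-_{G'}(v)$ are both at least $\rho(u,v)+\Delta$.*

*Proof.* Otherwise one of the two equals $n-1$, say the first. Then every edge entering $v$ ends a $uv$-path of length at most $2$. These paths are internally disjoint, so $\kappa_{G'}(u,v)\ge\deg^-_G(v)$, a contradiction. □

### 2.1 The randomized algorithm

Let $\psi=\psi(n,k)$ and $\Delta=\lceil60\psi\rceil$. Every node chooses $\Delta$ out-neighbors and $\Delta$ in-neighbors, independently and uniformly from $V$. Let $R$ be the set of chosen edges, with loops and repetitions discarded. We show that $G'+R$ fails with probability at most $1/n$. Success can be tested by max-flow computations, so we repeat until it occurs. At most $4\Delta n$ edges are added to $G$.

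LEMMA 2.2. *Let $1\le\rho\le k$ and $z=n-\rho$, and let $a$ be an integer with $\Delta\le a\le z/2$. Then*
$$\binom za^2\left(\frac{\rho+a}{n}\right)^{\Delta a}\le n^{-4}.$$

*Proof.* Since $\binom za\le(ez/a)^a$, it suffices to show that
$$\Delta\ln\frac n{\rho+a}\ \ge\ 2\ln\frac{ez}a+\frac{4\ln n}a .\tag{2.1}$$

*Case 1: $\rho\le n/2$.* As $n/a\ge2$ and $a\le2^{a-1}$, we have $\ln n=\ln a+\ln(n/a)\le a\ln(n/a)$. So the right-hand side of (2.1) is at most $9\ln(n/a)$.

Let $y=n/\max\{\rho,a\}$. Since $\rho+a\le3n/4$, we have $\frac n{\rho+a}\ge\max\{4/3,\,y/2\}\ge y^{1/4}$. So the left-hand side is at least $15\psi\ln y$. If $a\ge\rho$ we are done, as $\psi\ge1$. If $a<\rho$ then $y\ge\max\{2,n/k\}$. Hence $\psi\ln y\ge\ln2\cdot\ln n$, and the left-hand side exceeds $9\ln n$.

*Case 2: $\rho>n/2$.* Now $k>n/2$, so $a\ge\Delta\ge60\ln n$, and the right-hand side is at most $2\ln(z/\Delta)+3$. The left-hand side is at least $\Delta(z-a)/n\ge\Delta z/(2n)$.

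If $k>n-2\sqrt n$, then $\Delta z/(2n)\ge1800\,z/\Delta$, which suffices because $z/\Delta\ge2$. Otherwise let $q=n-k$, $\lambda=\ln(q^2/n)\ge1$, and $y=z/q\ge1$. Then $\Delta z/(2n)\ge30\lambda y$. Also $\Delta\ge n/q$ gives $z/\Delta\le ye^\lambda$, so the right-hand side is at most $2\ln y+2\lambda+3\le7\lambda y$. □

Fix a pair with $\kappa_{G'}(u,v)<\rho=\rho(u,v)$, and let $z=n-\rho$. Let $Z_u$ be the set of nodes other than $u$ that are not out-neighbors of $u$ in $G'$. Let $Z_v$ be the set of nodes other than $v$ that are not in-neighbors of $v$ in $G'$. These sets do not depend on $R$, and by Lemma 2.1 each has fewer than $z-\Delta$ nodes.

Suppose that $G'+R$ has a $uv$-cut $(A,B)$ of order less than $\rho$. If $uv$ is not an edge of $G'+R$, then $|A|+|B|\ge z+1$. If it is, then $|A|+|B|\ge z+2$, and we remove $u$ from $A$ and $v$ from $B$. After removing further nodes, in both cases we get sets with
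$$A\subseteq Z_v,\qquad B\subseteq Z_u,\qquad |A|+|B|=z,\qquad A\cap B=\emptyset,\qquad e_R(A,B)=0 .$$

The smaller of the two sets has size $a$ with $\Delta\le a\le z/2$. For given $a$ there are at most $2\binom za\binom z{z-a}=2\binom za^2$ candidates $(A,B)$. For a fixed candidate, $\Delta a$ choices made by the nodes of the smaller set must all avoid the larger set. This has probability $\left(\frac{\rho+a}n\right)^{\Delta a}$. By Lemma 2.2, summing over $u,v,a$, the failure probability is at most $n^2\cdot\frac n2\cdot2n^{-4}=1/n$.

### 2.2 The deterministic algorithm

Let $\Delta=\lceil\sqrt n\,\rceil$. We start with $H=G'$ and add edges one at a time. The *deficiency* of a pair is $j(u,v)=\max\{0,\rho(u,v)-\kappa_H(u,v)\}$. As in [3], large degrees force both sides of a violated cut to be large.

LEMMA 2.3. *If $j(u,v)=j\ge1$, then there are at least $(j+\Delta)^2$ edges outside $H$ each of whose addition increases $\kappa_H(u,v)$.*

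*Proof.* If $(A,B)$ and $(A',B')$ are $uv$-cuts, so are $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$, and the sum of the orders is the same. Hence among the $uv$-cuts of minimum order there is a least first side $A_0$ and a least second side $B_0$. An edge from $A_0-u$ to $B_0-v$ is not in $H$, and adding it destroys all cuts of minimum order.

By Lemma 2.1,
$$\rho(u,v)+\Delta\le\deg^+_H(u)\le|A_0-u|+\kappa_H(u,v).$$
Thus $|A_0-u|\ge j+\Delta$, and symmetrically $|B_0-v|\ge j+\Delta$. □

Let $\varphi(0)=0$ and $\varphi(j)=\prod_{i=1}^j\left(1+\frac{\Delta^2}{(i+\Delta)^2}\right)$ for $j\ge1$. For $j\ge1$ we have
$$1\le\varphi(j)\le e^{\Delta},\qquad \varphi(j)-\varphi(j-1)\ge\frac{\Delta^2}{2(j+\Delta)^2}\,\varphi(j).$$

The algorithm always adds the edge that most decreases $\Phi=\sum_{u\ne v}\varphi(j(u,v))$. By Lemma 2.3, the decreases offered by all the candidate edges sum to at least $\Delta^2\Phi/2\ge n\Phi/2$. There are fewer than $n^2$ candidates, so each step multiplies $\Phi$ by at most $1-\frac1{2n}$.

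Initially $\Phi\le n^2e^\Delta$. After $O(n(\Delta+\log n))=O(n^{3/2})$ steps we have $\Phi<1$, and then all deficiencies are $0$. This proves Theorem 1.1.

## 3 Lower bounds for $0,1$-costs (Proof of Theorem 1.3)

We describe undirected instances. For directed ones, bidirect $J$ and direct each requirement from its first node to its second.

Let $\mathsf{vc}(K)$ be the minimum size of a vertex cover of a graph $K$. We use the following result.

THEOREM 3.1. ([4]) *There is a constant $\gamma>0$ for which the following is NP-hard. Given a graph $K$ on $M$ nodes with maximum degree at most $3$, and an integer $t$, distinguish $\mathsf{vc}(K)\le t$ from $\mathsf{vc}(K)\ge t+\gamma M$.*

### 3.1 The basic construction

Let $W$ be a set. For $j=1,\dots,m$ let $P_j,Q_j$ be disjoint nonempty subsets of $W$ with $|P_j|\le|Q_j|$. The instance is defined as follows.

- The node set is $V=W\cup T$, where $T=\{u_1,v_1,\dots,u_m,v_m\}$.
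- The graph $J$ consists of a clique on $T$, all edges between $u_j$ and $W\setminus Q_j$, and all edges between $v_j$ and $W\setminus P_j$.
- The nonzero requirements are $r(u_j,v_j)=n-1-|Q_j|$.

Then $J$ is a degree cover, so $\beta=0$. For $w\in W$, let $\tau(w)$ be the minimum size of a set that meets every $Q_j$ for which $w\in P_j$. Let $P=\bigcup_jP_j$ and $Q=\bigcup_jQ_j$.

LEMMA 3.1. *Let $F$ be a set of edges outside $J$.*

(i) *If for every $j$ the set $F$ contains a matching of all of $P_j$ into $Q_j$, then $J+F$ is feasible.*

(ii) *If $J+F$ is feasible, then $|F|\ge\frac12\sum_w\tau(w)$. If also $P\cap Q=\emptyset$, then $|F|\ge\sum_w\tau(w)$.*

*Proof.* For (i), there are one $u_jv_j$-path of length $1$, $n-2-|P_j|-|Q_j|$ paths of length $2$, and $|P_j|$ paths of length $3$ through the matching. They are internally disjoint.

For (ii), let $f_j$ be the number of edges of $F$ incident to $u_j$ or $v_j$. Let $P_j'$ be the set of nodes in $P_j$ with no $F$-edge to $Q_j$. By (1.1) with $A=P'_j+u_j$ and $B=Q_j+v_j$,
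$$n-1-|Q_j|\le n-1-|Q_j|-|P'_j|+f_j ,$$
so $|P'_j|\le f_j$.

Let $w\in P$. Take the $F$-neighbors of $w$ in $Q$ (out-neighbors, in the directed case), and add one node of $Q_j$ for each $j$ with $w\in P'_j$. The resulting set meets every $Q_j$ with $w\in P_j$. Hence
$$\sum_w\tau(w)\le\sum_{w\in P}e_F(\{w\},Q-w)+\sum_jf_j .$$
No edge of $F$ has both ends in $T$. So every edge of $F$ is counted at most twice on the right, and at most once if $P\cap Q=\emptyset$. □

LEMMA 3.2. *Let $q\ge6\sqrt n$ be an integer, and let $h=\lfloor\log_{32}(q^2/n)\rfloor\ge1$. Let $K$ be a graph of maximum degree at most $3$ on $M\le n/(6q)$ nodes. In time polynomial in $n$, one can construct an $n$-node instance with requirements below $n-q$, and a number $\omega\ge hqM/2$, such that $\beta=0$ and $\mathsf{opt}=\omega\cdot\mathsf{vc}(K)$.*

*Proof.* Let $s=\lceil q/(2h)\rceil$. The set $W$ contains disjoint *groups* of $s$ nodes each: $2h$ groups for every node of $K$, and $hM$ further groups $Y_1,\dots,Y_{hM}$. For every $Y_i$, every edge $ab$ of $K$, and every choice of $h$ groups of $a$ and $h$ groups of $b$, we create a pair $(P_j,Q_j)$. Here $P_j=Y_i$, and $Q_j$ is the union of the $2h$ chosen groups. As $|Q_j|\ge q$, the requirements are below $n-q$.

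There are $m\le hM\cdot\frac32M\cdot16^h$ pairs. Since $2h\cdot16^hM\le32^hM\le q$, we have $16^hM\le s\le q/h$. So the number of nodes used is $3hMs+2m\le6hMs\le n$. We add nodes to $W$, outside all groups, to make it exactly $n$.

A set meets all the sets $Q_j$ if, and only if, for every edge $ab$ it meets at least $h+1$ groups of $a$ or at least $h+1$ groups of $b$. Thus $\tau(w)=(h+1)\,\mathsf{vc}(K)$ for each of the $hMs$ nodes $w$ in the groups $Y_i$. Let $\omega=(h+1)hMs\ge hqM/2$. Lemma 3.1(ii) gives $\mathsf{opt}\ge\omega\cdot\mathsf{vc}(K)$.

Conversely, choose $h+1$ groups for each node of a minimum vertex cover, and join every $Y_i$ to every chosen group by a perfect matching. These $\omega\cdot\mathsf{vc}(K)$ edges are feasible by Lemma 3.1(i). □

For $k\ge11n/12$ we apply Lemma 3.2 with $q=\max\{n-k,\lceil6\sqrt n\,\rceil\}$. Then $hn/q=\Omega(\psi(n,k))$. So if $M\ge n/(12q)$, then
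$$\omega M\ge\frac{hn^2}{288\,q}=\Omega(n\,\psi(n,k)).\tag{3.1}$$

### 3.2 Proof of part (i)

*Case 1: $k\ge11n/12$.* Let $K$ be a perfect matching on $M=2\lfloor n/(12q)\rfloor$ nodes. Then $\mathsf{opt}=\omega M/2$, and (3.1) applies.

*Case 2: $k\le n^{0.9}$.* Here $\psi\le10$. Let $r\equiv1$, and let $J$ have $\lfloor n/2\rfloor$ components and no isolated node.

*Case 3: $n^{0.9}<k<11n/12$.* We use the standard hitting set example formed by complements of hyperplanes. Take a prime $b$ with $8n/k\le b\le32n/k$, and let $h=\lfloor\log_b\sqrt n\rfloor$. Then $h\ge2$ and $h=\Omega(\psi(n,k))$. The space $\mathbb F_b^h$ has $m\le\sqrt n$ hyperplanes through the origin.

Label a set $W$ of $n-2m$ nodes by the vectors of $\mathbb F_b^h$, as evenly as possible. Let $P_j$ be the set of nodes whose labels lie in the $j$th hyperplane, and let $Q_j=W\setminus P_j$. Then $|P_j|\le2n/b\le k/4\le|Q_j|$, and the requirements are $2m-1+|P_j|\le k$.

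Any $h-1$ vectors lie in a common hyperplane. So a node $w$ and any $h-2$ further nodes lie in a common $P_j$, which means that $\tau(w)\ge h-1$. Lemma 3.1(ii) gives $\mathsf{opt}\ge(h-1)|W|/2=\Omega(n\psi)$. □

### 3.3 Proof of part (ii)

*The case $k\ge n-n^{1-\varepsilon}$.* We may assume that $\varepsilon<1/2$, so $q\le n^{1-\varepsilon}$ for large $n$. Given a large instance $K_0$ of Theorem 3.1 on $M_0$ nodes, let $n=\lceil(6M_0)^{1/\varepsilon}\rceil$. Let $K$ consist of $\lfloor n/(6qM_0)\rfloor\ge1$ disjoint copies of $K_0$. It has $M$ nodes, where $n/(12q)\le M\le n/(6q)$. In the instance of Lemma 3.2, the two cases of Theorem 3.1 give values of $\mathsf{opt}$ separated by a gap of $\gamma\omega M$. By (3.1), this gap is $\Omega(n\psi)$.

*The case $6\le k\le n^{1-\varepsilon}$.* Here $\psi\le1/\varepsilon$, so a gap of $\Omega(n)$ suffices. We use a bounded degree reduction modeled on the hitting set hardness of rooted augmentation [17].

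Given $K$, let $V$ consist of the nodes of $K$, a root $s$, and a node $t_e$ for every edge $e$ of $K$. In $J$, join $t_e$ to $s$, to both ends of $e$, and to $t_f$ for each of the $g(e)\le4$ other edges $f$ that meet $e$. Set $r(t_e,s)=g(e)+2\le6$.

The graph $J$ has $g(e)+1$ disjoint $t_es$-paths of length at most $2$. For $e=ab$, the set $\{t_e,a,b\}$ is the first side of a $t_es$-cut of order $g(e)+1$. So a feasible $F$ has an edge leaving each such set. This gives $|F|\ge\mathsf{vc}(K)$ in the directed case, and $2|F|\ge\mathsf{vc}(K)$ in the undirected case.

Conversely, take a minimum vertex cover. In the directed case, join its nodes to $s$; this shows that $\mathsf{opt}=\mathsf{vc}(K)$. In the undirected case, greedily match nodes of the cover whose distance in $K$ is at least $3$, and add the matching edges. At most $10$ nodes remain, and we join them to $s$. Suppose that an end $a$ of $e$ is matched to $a'$, and let $f$ be an edge of $K$ at $a'$. Then $f$ does not meet $e$, so $t_e,a,a',t_f,s$ is an additional disjoint path. Hence $\mathsf{vc}(K)/2\le\mathsf{opt}\le\mathsf{vc}(K)/2+5$.

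As $n=\Theta(M)$, Theorem 3.1 gives a gap of $\Omega(n)$ in both cases. This proves Theorem 1.3.

## 4 Algorithm for unit costs (Proof of Theorem 1.4)

From now on graphs are undirected. For any $d:V\to\{0,\dots,k\}$, let $\beta(d)$ be the minimum number of edges in a graph with $\deg(v)\ge d(v)$ for all $v$. Since $r(u,v)\le\min\{d(u),d(v)\}$, the first bound in Theorem 1.4 follows from the next statement.

THEOREM 4.1. *Given $d:V\to\{0,\dots,k\}$, one can construct in polynomial time a graph $G$ with at most $\beta(d)+O\left(\frac{n^2}{n-k}\right)$ edges, such that $\deg_G(v)\ge d(v)$ and $\kappa_G(u,v)\ge\min\{d(u),d(v)\}$ for all $u\ne v$.*

### 4.1 Proof of Theorem 4.1

For $x\in[0,1]^{E_n}$ and $I\subseteq V$, write $x(v,I)=\sum_{w\in I-v}x_{vw}$.

LEMMA 4.1. *One can compute in polynomial time a vector $x\in[0,1]^{E_n}$ with sum $\beta(d)$, and a ranking of $V$, such that:*

(i) *The values $D(v)=x(v,V)$ satisfy $d(v)\le D(v)\le k+1$.*

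(ii) *If $u$ is ranked before $v$, then $D(u)\ge D(v)$, and $x_{uw}\ge x_{vw}$ for all $w\ne u,v$.*

*Proof.* Take a degree cover with $\beta(d)$ edges, and suppose that some $v$ has degree at least $k+2$. By minimality, some $w$ has degree at most $k$. Then $v$ has a neighbor $y\ne w$ that is not adjacent to $w$, and we replace $vy$ by $wy$. Repeating this makes all degrees at most $k+1$. Let $D$ be the resulting degrees, and rank $V$ by non-increasing $D$.

Among the vectors $x\in[0,1]^{E_n}$ with $x(v,V)=D(v)$ for all $v$, consider the one that minimizes $\sum_ex_e^2$. Suppose that $D(u)\ge D(v)$ and $x_{uw}<x_{vw}$ for some $w\neq u,v$. Then $x_{uy}>x_{vy}$ for some $y\ne u,v$. Increase $x_{uw},x_{vy}$ and decrease $x_{vw},x_{uy}$ by the same small amount. This preserves $D$ and decreases the sum of squares, a contradiction. So the required vector exists, and it can be found by linear programming. □

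Let $b=\lfloor(n-k-2)/9\rfloor$. If $b<1$, the complete graph satisfies Theorem 4.1. Otherwise let $p=2\lceil n/b\rceil=O\left(\frac n{n-k}\right)$. If $p\ge n/2$ the complete graph again suffices, so assume that $p<n/2$.

Split $V$ into $b$ *classes* according to rank modulo $b$. List the classes one after another, and place the resulting sequence $w_1,\dots,w_n$ on a cycle. An *arc* is a set of cyclically consecutive nodes. Let $C$ be the Harary graph that joins all nodes at cyclic distance at most $p$.

LEMMA 4.2. *If $R$ is an arc of $p$ nodes, then $x(v,R)\le p-8$ for every $v$.*

*Proof.* By Lemma 4.1(ii), the numbers $y_w=1-x_{vw}$, for $w\ne v$, are non-decreasing in the rank of $w$. Choose $y_v\in[0,1]$ so that the whole sequence is non-decreasing. Its sum is at least $n-1-D(v)\ge9b$.

Any two classes interlace in the ranking, so their $y$-sums differ by at most $1$. Hence every class has $y$-sum at least $8$. The arc $R$ contains a whole class, and $p-x(v,R)\ge\sum_{w\in R}y_w$. □

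The next lemma is a standard rounding. Let $\Gamma_H(v)$ be the set of neighbors of $v$ in $H$.

LEMMA 4.3. *One can compute in polynomial time a graph $H$ with $\beta(d)$ edges such that $|\Gamma_H(v)\cap I|\ge x(v,I)-6$ for every node $v$ and every arc $I$.*

*Proof.* The edge sets $\{w_iw_l:i<l\le j\}$ for $i<j$, together with $E_n$, form a laminar family. So do the sets $\{w_lw_i:l\le j\}$ for $j<i$. The incidence matrix of a union of two laminar families is totally unimodular [20]. Hence we can find a $0,1$-vector whose sum on each of these sets is the floor or the ceiling of the corresponding sum of $x$. Let $H$ be its support.

The edges between $v$ and a prefix $\{w_1,\dots,w_j\}$ form a disjoint union of at most two of these sets, so the error for a prefix is below $2$. Every arc is a signed sum of at most three prefixes. □

The algorithm returns $G=H\cup C$, which has at most $\beta(d)+pn$ edges.

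LEMMA 4.4. *We have $\deg_G(v)\ge D(v)$ for all $v$. If $u$ is ranked before $v$, then $\kappa_G(u,v)\ge D(v)$.*

*Proof.* Let $R$ be the arc of the $p$ nodes that follow $v$. By Lemmas 4.2 and 4.3,
$$\deg_G(v)\ge p+|\Gamma_H(v)\setminus R|\ge \big(x(v,R)+8\big)+\big(x(v,V\setminus R)-6\big)\ge D(v).$$

Now let $u$ be ranked before $v$. Lemma 4.1(ii) gives $x(u,I)\ge x(v,I)-1$. So for every arc $I$,
$$\min\{|\Gamma_H(u)\cap I|,\ |\Gamma_H(v)\cap I|\}\ge x(v,I)-7 .\tag{4.1}$$

Let $(A,B)$ be a $uv$-cut of $G$. If $A=\{u\}$ or $B=\{v\}$, its order is at least $\deg_G(u)$ or $\deg_G(v)$, and we are done. Otherwise color $A-u$ red and $B-v$ blue, and let $S$ be the set of uncolored nodes. The order of the cut is at least $|S|-2$.

No edge of $C$ joins a red node to a blue node. So, going around the cycle, each change of color passes through at least $p$ consecutive nodes of $S$. Choose an arc of exactly $p$ such nodes at each change. This splits the cycle into arcs $R_1,I_1,\dots,R_t,I_t$, where $t\ge2$, each $R_i\subseteq S$ has $p$ nodes, and each $I_i$ misses one of the two colors.

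If $I_i$ has no blue node, then all neighbors of $v$ in $I_i$ lie in $S$. If it has no red node, the same holds for $u$. By (4.1) and Lemma 4.2,
$$|S|\ge\sum_{i=1}^t\big(x(v,I_i)-7\big)+\sum_{i=1}^t\big(x(v,R_i)+8\big)=D(v)+t\ge D(v)+2 .\qquad\square$$

This proves Theorem 4.1.

### 4.2 The second bound

Let $q=\left\lfloor n/\big(2+\sqrt{\beta/n}\big)\right\rfloor$ and $U=\{v:d(v)>n-q\}$. As $q\le n/2$, we have $|U|\le4\beta/n$. Join every node of $U$ to all other nodes, and let $m_U$ be the number of these edges.

On $V'=V\setminus U$, add the graph of Theorem 4.1 for $d'=\max\{0,d-|U|\}$, or no edges if $d'\equiv0$. Now every node $v$ has degree at least $d(v)$, which settles the pairs that meet $U$. A pair in $V'$ gains $|U|$ paths through $U$. So the graph is feasible.

An optimal degree cover for $d$ lacks at most $q|U|$ of the edges at $U$, and deleting $U$ from it leaves a degree cover for $d'$. Hence $m_U+\beta(d')\le\beta+q|U|$. Moreover $d'\le|V'|-q$ unless $d'\equiv0$. The number of edges is therefore at most
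$$\beta+q|U|+O(n^2/q)=\beta+O\big(n+\sqrt{n\beta}\big).$$
This proves Theorem 1.4.

## 5 Lower bounds for unit costs (Proof of Theorem 1.5)

### 5.1 Proof of part (i)

Membership in NP is clear. We reduce from 3-Partition, which is NP-complete even for numbers written in unary [10]. We are given positive integers $a_1,\dots,a_{3m}$ with sum $m\sigma$, where $\sigma/4<a_i<\sigma/2$. The question is whether they can be split into $m$ parts of sum $\sigma$; such parts are necessarily triples.

Let $V=T\cup\{w_1,\dots,w_{3m}\}$, where $|T|=t=\sigma+2$. Set $d(w_i)=a_i+2$, and $d(v)=t-1+m$ for $v\in T$. Then
$$\tfrac12\sum_vd(v)=\binom t2+mt+2m .$$

**From a partition to a graph.** Make $T$ a clique, and make each triple a path. The nodes of a triple then need $\sigma+6-4=t$ more edges, which we send to distinct nodes of $T$. All degrees now equal $d$.

Two nodes of $T$ are joined by $t-1$ paths inside $T$ and by one path through each triple. Every $w_i$ has an edge to $T$. So each $w_i$ has $d(w_i)$ paths to $T$, of length at most $2$, that share only $w_i$.

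Let $(A,B)$ be a $uv$-cut, where $u,v$ are not both in $T$. The clique $T$ misses one side, say $B$. Then $v\notin T$, and each of the $d(v)$ paths from $v$ to $T$ uses the edge $uv$ or a node outside $A\cup B$. So the cut has order at least $d(v)$, and the graph is feasible.

**From a graph to a partition.** Let $G$ be feasible with $\frac12\sum_vd(v)$ edges, so that all its degrees equal $d$. Let $\xi$ be the number of non-adjacent pairs in $T$. Counting the edges incident to $T$ shows that $G-T$ has $2m-\xi$ edges. Hence it has at least $m+\xi$ components.

Fix $s\in T$, and let $\xi'$ be the number of non-adjacent pairs in $T-s$. Call a component of $G-T$ *remote* if it has no edge to $s$. The node $s$ has $m+\xi-\xi'$ neighbors outside $T$, so the number $c$ of remote components is at least $\xi'$. Since $r(w_i,s)\ge3$, each remote component has at least $3$ edges to $T-s$.

Let $v\in T-s$. There are $\deg_G(v)$ internally disjoint $vs$-paths, so every edge at $v$ starts one of them. A path that starts into a remote component first returns to $T$ at a node $v'\ne s$. This node is not adjacent to $v$, since otherwise it would also lie on the path that starts with $vv'$. Distinct paths give distinct nodes $v'$. So the number of edges from $v$ to remote components is at most the number of non-neighbors of $v$ in $T-s$. Summing over $v$ gives $3c\le2\xi'\le2c$, and thus $c=\xi'=0$.

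This holds for every $s\in T$. Hence $T$ is a clique, and every component of $G-T$ is adjacent to every node of $T$. A node of $T$ has only $m$ neighbors outside $T$. So there are exactly $m$ components, each with exactly $t$ edges to $T$, and they are trees because $G-T$ has $2m$ edges. For a component $X$, summing degrees gives
$$\sum_{w_i\in X}(a_i+2)=t+2(|X|-1),$$
that is, $\sum_{w_i\in X}a_i=\sigma$. □

### 5.2 Proof of part (ii)

Let $V=T\cup W$, where $|T|=t=\mu^2$, and $|W|=N\ge t$ is a multiple of $\mu$. Set $d=t-\mu$ on $W$, and $d=k=t-1+N-N/\mu$ on $T$.

Split each of $T$ and $W$ into $\mu$ equal parts. Take a clique on $T$, and all edges between $T$ and $W$ except those between parts with the same index. This graph has degrees exactly $d$, so
$$\beta=\binom t2+N(t-\mu)=tk-\binom t2 .$$
Thus $\frac n{n-k}=\Theta(\mu)$ and $\beta=\Theta(\mu^2n)$.

Suppose that a feasible graph $G$ has $\beta+m$ edges, where $m\le\mu N/100$. The *excesses* $\deg_G(v)-d(v)$ are nonnegative and sum to $2m$. For $w\in W$, let $f_w$ be its number of neighbors in $W$, and let $M_w$ be its set of non-neighbors in $T$. Then $|M_w|\le\mu+f_w$. At least $tk-\binom t2=\beta$ edges are incident to $T$, so $\sum_wf_w\le2m$.

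Call $w$ *heavy* if $|M_w|>2\mu$. Then $|M_w|\le2f_w$, so the sizes $|M_w|$ of the heavy nodes sum to at most $4m$.

Call $w$ *typical* if $f_w\le\mu/8$ and its excess is at most $\mu/2$. All but at most $20m/\mu\le N/5$ nodes of $W$ are typical. For a typical $w$, let $L_w$ be the union of $M_w$ and the sets $M_{w'}$ of its non-heavy neighbors $w'\in W$. Then
$$|M_w|\ge\mu/2,\qquad |L_w|\le\tfrac98\mu+\tfrac14\mu^2\le t/2 .$$

For distinct $u,v\in T$ define
$$A_{uv}=\{w\text{ typical}: v\in M_w,\ u\notin L_w\},\qquad B_u=\{w\in W\text{ not heavy}: u\in M_w\}.$$
Then $(A_{uv}+u,\ B_u+v)$ is a $uv$-cut. Let $\ell_u$ be the number of neighbors of $u$ in $W$, and let $h_u$ be its number of heavy non-neighbors. Then $|B_u|=N-\ell_u-h_u$. As the cut has order at least $k$,
$$|A_{uv}|\le(t-1+\ell_u-k)+h_u .$$

Now $\sum_u(t-1+\ell_u-k)=e_G(T,W)-N(t-\mu)\le2m$, and $\sum_uh_u\le4m$. Hence $\sum_{u\ne v}|A_{uv}|\le6mt$.

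On the other hand, every typical node lies in at least $\frac\mu2\cdot\frac t2$ of the sets $A_{uv}$, so this sum is at least $N\mu t/5$. Therefore $m\ge\mu N/30$, a contradiction. This proves Theorem 1.5.

## 6 Open problems

- For $0,1$-costs and $k=n/2$, the best additive error lies between $\Omega(n)$ and $O(n\log n)$, unless NP=ZPP. Which is correct? By Theorem 1.3(i), an improved algorithm would need a stronger lower bound than $\beta$.
- Can the bound $O(n\,\psi(n,k))$ of Theorem 1.1 be achieved deterministically for every $k$?
- Does undirected SND with unit costs admit a PTAS? By Theorem 1.4, only instances with $\bar d=O(1)$ remain.
- Is the rooted case of undirected SND with unit costs solvable in polynomial time? The reduction in Section 5.1 uses requirements between all pairs in $T$.
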